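# Two-component mixtures with symmetric effects: efficient estimation from Student statistics, and no polynomial minimax rate from Fisher statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent Student or Fisher statistics, computed from normal samples with equal variances within each test and a fixed number $\nu\ge2$ of residual degrees of freedom. A fraction $1-p$ of the standardized effects are zero. The others follow an unknown law that is symmetric about an unknown $\mu\neq0$. The mixture model of Bordes, Delmas and Vandekerkhove, which puts the symmetry on the statistics, never holds for such Fisher statistics, nor for Student statistics whose effects have an exponential moment. We show that, given bounds on $|\mu|$, Student statistics still yield a $\sqrt n$-consistent and asymptotically normal estimator of $(p,\mu)$, for every symmetric law except one uniform law. The estimator is semiparametrically efficient when the effects have a moment of order $\nu$. For Fisher statistics, including squared Student statistics, the efficient information is zero. On a class of possibly unbounded effects at distance at least $\Delta$ from zero, the minimax risk for $p$ is of order $n^{-1/2}$ for Student statistics. For Fisher statistics it is $\exp\{-\Delta\sqrt{(2/\pi)\log n}\}$ up to powers of $\log n$, a rate attained without using symmetry.

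**Keywords:** Efficiency, identifiability, microarray data, minimax rate, mixture, noncentral distributions, semiparametric.

## 1 Introduction

Bordes, Delmas and Vandekerkhove (2006) introduced the mixture

$$g(x)=(1-p)f_0(x)+pf(x-\mu),\qquad x\in\mathbb R, \tag{1}$$

in which $f_0$ is given, while $p\in(0,1)$, $\mu\ne0$ and the even density $f$ are to be estimated. Their purpose was to count and classify differentially expressed genes from one Student or Fisher statistic per gene. They proved identifiability outside an exceptional set, and consistency. They asked about rates, efficiency, and the removal of symmetry. We study these questions for the statistics that motivated the model.

Suppose that each gene is measured $R\ge2$ times under $J\ge2$ conditions. The errors are normal, with a variance that may depend on the gene in any way but not on the condition. Put $\nu=J(R-1)$ and $d=J-1$. Up to constant factors, the Student statistic (for $J=2$) and the Fisher statistic are

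$$X=\frac{Y}{\sqrt V},\qquad W=\frac{Y^2+V'}{V},\qquad\text{where } Y=Z+\delta. \tag{2}$$

Here $Z\sim\mathcal N(0,1)$, $V\sim\chi^2_\nu$, $V'\sim\chi^2_{d-1}$ and the standardized effect $\delta$ are independent. For $d=1$ we have $W=X^2$, which is equivalent to the two-sided $p$-value. For $d\geq 2$ the effect is a vector, which we take to be $\delta$ times a fixed unit contrast.

We place the symmetry on the effects. Writing $\varepsilon_t$ for the unit mass at $t$, we assume that

$$\delta\sim P=(1-p)\varepsilon_0+N,\qquad N=p\,Q(\cdot-\mu), \tag{3}$$

where $Q$ is an unknown symmetric probability measure, $\mu\ne0$ and $N(\{0\})=0$. We observe $n$ independent copies of $X$, or of $W$. The integers $\nu\ge2$ and $d\ge1$ are fixed. The numerator $Y$ follows (1) with $f_0$ the standard normal density $\varphi$, but it is not observed.

For (1) itself, asymptotic normality was obtained by Bordes and Vandekerkhove (2010). Estimating equations were studied by Maiboroda and Sugakova (2011), and their efficiency by Ma and Yao (2015); see Xiang *et al.* (2019) for a survey. These results need the observed component to be symmetric, which fails in (2). Methods without a shape assumption (Genovese and Wasserman, 2004; Patra and Sen, 2016) estimate $1-\inf g/f_0$. For Student statistics this is strictly smaller than $p$ (see Neuvial, 2013). For normal statistics, Jin (2008), Cai and Jin (2010) and Carpentier and Verzelen (2019) use deconvolution, with logarithmic accuracy when $p$ is fixed. Ruppert *et al.* (2007) and Qu *et al.* (2012) fit noncentral Student mixtures numerically. We know of no published rate or efficiency result for (2)–(3).

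The two statistics behave very differently.

* **Student (Theorem 1).** Given bounds on $|\mu|$, the pair $(p,\mu)$ has a $\sqrt n$-consistent, asymptotically normal estimator whenever $Q$ is not uniform on $[-|\mu|,|\mu|]$. No smoothness or moment is needed, and two replicates suffice. If $Q$ has a moment of order $\nu$, the estimator is efficient.
* **Fisher (Theorem 2).** The efficient information is zero at every $Q$. On a class with non-null effects outside $(-\Delta,\Delta)$ and no bound on their tails, symmetry improves the minimax risk by at most a power of $\log n$, and that risk decays more slowly than any power of $n$.

Thus, on this class, discarding the signs of the Student statistics turns a parametric rate into a subpolynomial one.

Section 2 deals with identifiability. Section 3 defines the estimators, and Section 4 gives their rate and efficiency. Fisher statistics are treated in Section 5. Section 6 contains applications and Section 7 some remarks. Two lemmas are proved in the appendices.

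From now on, $f_\delta$ is the density of the observed statistic given $\delta$, $g=\int f_\delta\,dP$ and $L_\delta=f_\delta/f_0$. We put $b=\nu/2$. The symbol $t_+^\alpha$ means $t^\alpha$ for $t>0$ and $0$ otherwise. Constants $c,C>0$ may change from line to line, and $a_n\lessapprox a_n'$ means that $a_n\le C(\log n)^Ca_n'$ for large $n$.

## 2 Identifiability

### 2.1 The statistics do not follow model (1)

**Proposition 1** *Let $P$ be any law of the effects. In the Student case, assume that $\int e^{c|\delta|}dP<\infty$ for some $c>0$. Then $g$ is not of the form (1).*

**Proof.** Suppose that $u=g-(1-p')f_0$ is symmetric about $\mu'\neq0$, with $p'>0$.

In the Fisher case, $g(w)=Cw^{-b-1}E[A^be^{-A/(2w)}]$ with $A=Y^2+V'$, so $u$ is analytic on $(0,\infty)$. It vanishes on $(-\infty,0)$, hence near $+\infty$ by symmetry, hence almost everywhere. This contradicts $\int u=p'$.

In the Student case put $v=P*\varphi-(1-p')\varphi$. For $x>0$,
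$$u(\pm x)=Cx^{-\nu-1}\int_0^\infty y^\nu e^{-y^2/(2x^2)}v(\pm y)\,dy.$$
As $x\to\infty$, this has an asymptotic expansion $\sum_jA_j^\pm x^{-\nu-1-2j}$, where $A_j^\pm$ is a nonzero multiple of $\int_0^\infty y^{\nu+2j}v(\pm y)dy$. Since $v\ne0$ has an exponential moment, these coefficients do not all vanish. Take the first $j$ for which one of them is nonzero, and let $r=\nu+1+2j$. Symmetry gives
$$A_j^+x^{-r}=A_j^-(x-2\mu')^{-r}+O(x^{-r-2}).$$
Hence $A_j^+=A_j^-\neq0$, and then $\mu'=0$, a contradiction. □

### 2.2 Removing the studentization

For $z\in\mathbb C$ with $\operatorname{Re}z^2<0$, let

$$h_z(x)=\int_0^\infty e^{uz^2}\Big\{z(1-2ux^2)_+^{b-1}+c_\nu\, x(1-2ux^2)_+^{b-3/2}\Big\}du,\qquad c_\nu=\frac{\sqrt2\,\Gamma(b)}{\Gamma(b-1/2)}.$$

**Proposition 2** *The function $h_z(x)$ is holomorphic in $z$. It and each of its $z$-derivatives are bounded in $x\in\mathbb R$, locally uniformly in $z$. Moreover,*
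$$E\,h_z(y/\sqrt V)=\frac1{y-z},\qquad y\in\mathbb R. \tag{4}$$

**Proof.** Let $\kappa=-\operatorname{Re}z^2$. In the second term use $e^{-\kappa u}\le(\kappa u)^{-1/2}$ and $b\ge1$. This gives $|h_z(x)|\le|z|/\kappa+c_\nu\pi/\sqrt{2\kappa}$. Holomorphy follows by dominated convergence, and Cauchy's inequalities bound the derivatives. Translating the variable by $2uy^2$ in the gamma integral gives

$$E\Big(1-\frac{2uy^2}V\Big)_+^{b-1}=e^{-uy^2},\qquad c_\nu E\Big[\frac y{\sqrt V}\Big(1-\frac{2uy^2}V\Big)_+^{b-3/2}\Big]=ye^{-uy^2}. \tag{5}$$

So the left side of (4) equals $(y+z)\int_0^\infty e^{-u(y^2-z^2)}du=1/(y-z)$. □

The first identity in (5) is the classical unbiased estimator of an exponential survival probability (Pugh, 1963). By (4), the law of $X$ determines the Cauchy transform of $Y$ on an open set. It therefore determines $P$, and so $(p,\mu,Q)$. That inversion is ill-posed, and our estimators will not perform it.

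### 2.3 The symmetry equation

Fix $M\ge2$ and put
$$\Theta=[0,1]\times\{\mu:1/M\le|\mu|\le M\},\qquad \mathcal A=[M+1,M+2],\qquad\mathbb H=L^2(\mathcal A).$$
For $a\in\mathcal A$ consider the odd functions
$$H_a(y)=\frac y{y^2+a^2},\qquad \psi_a=H_a*\varphi.$$
Let $\theta_0=(p_0,\mu_0)$ be the true parameter. For $\theta=(p,\mu)$, define $\Gamma(\theta)\in\mathbb H$ by
$$\Gamma(\theta)(a)=\int\psi_a(\delta-\mu)\,dN(\delta)+(p-p_0)\psi_a(-\mu).$$
Then $\Gamma(\theta_0)=0$. There may be other zeros, as in the counterexamples of Bordes *et al.* (2006), but they have a larger value of $p$.

Call $(\theta_0,N)$ *regular* if $\theta_0\in\Theta$ and $N$ satisfies the following conditions. It is a nonzero positive measure of mass at most one, symmetric about $\mu_0$, with no atom at $0$. It is not a multiple of Lebesgue measure on the interval with endpoints $0$ and $2\mu_0$. We do not require $N(\mathbb R)=p_0$, because mass may be lost in a vague limit.

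**Proposition 3** *Let $\mathcal K$ be a compact set of regular pairs, with the vague topology for $N$. There is $c>0$ such that, throughout $\mathcal K$, the derivative $\dot\Gamma(\theta_0)$ has rank two and*
$$\|\Gamma(\theta)\|\ge c|\theta-\theta_0|\quad\text{for all }\theta\in\Theta\text{ with }p\le p_0+c. \tag{6}$$

**Proof.** Let $D$ be the sum of a finite signed measure and the derivative of another. We claim that if $D$ annihilates $\psi_a(\cdot-\mu)$ for all $a\in\mathcal A$, then $D$ is symmetric about $\mu$. Indeed, $u=(D*\varphi)(\cdot+\mu)$ is integrable, and
$$0=\int uH_a=\int_0^\infty e^{-at}\int u(y)\sin(ty)\,dy\,dt .$$
Uniqueness of the Laplace transform shows that $u$ is even. The claim follows because the Fourier transform of $\varphi$ has no zero.

Suppose that $\Gamma(\theta)=0$ with $p\le p_0$. Then $N-(p_0-p)\varepsilon_0$ is symmetric about $\mu\ne0$. Its negative part is $(p_0-p)\varepsilon_0$, so $p=p_0$. A nonzero finite measure has at most one centre of symmetry, so $\mu=\mu_0$.

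Suppose that $\dot\Gamma(\theta_0)e=0$ with $e\ne0$. Then $e_1\varepsilon_0+e_2N'$ is symmetric about $\mu_0$, which means that
$$e_1(\varepsilon_0-\varepsilon_{2\mu_0})+2e_2N'=0.$$
This forces $e_2\ne0$, and makes $N$ uniform between $0$ and $2\mu_0$, which is excluded.

Finally, $\Gamma$ and $\dot\Gamma$ are jointly continuous in $(\theta,\theta_0,N)$, since $\psi_a$ and $\psi_a'$ vanish at infinity. The second derivatives of $\Gamma$ are uniformly bounded. If (6) fails for $c=1/j$, $j\geq1$, take a convergent subsequence of counterexamples. In the limit $\Gamma(\theta)=0$ and $p\le p_0$, so $\theta=\theta_0$. Taylor's formula then gives a unit vector in the kernel of $\dot\Gamma(\theta_0)$, a contradiction. □

## 3 Estimating the Euclidean parameter from Student statistics

Define $m(x,\theta)\in\mathbb H$ and its sample mean by
$$m(x,\theta)(a)=\operatorname{Re}h_{\mu+ia}(x)-(1-p)\psi_a(-\mu),\qquad \bar m_n(\theta)=\frac1n\sum_{i=1}^nm(X_i,\theta).$$
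By Proposition 2, $m$ and its first two $\theta$-derivatives are bounded for $p\in[0,1]$ and $|\mu|\le M$. Since $H_a(y-\mu)=\operatorname{Re}(y-\mu-ia)^{-1}$ for real $y$, we have $Em(X,\theta)=\Gamma(\theta)$. Our first estimator is a measurable minimizer

$$\hat\theta_n\in\arg\min_{\theta\in\Theta}\big\{\|\bar m_n(\theta)\|+n^{-1/4}p\big\}. \tag{7}$$

The penalty removes the spurious zeros of $\Gamma$.

We then take one Newton step, with ridge weights in the manner of Carrasco and Florens (2000). Let
$$\hat B=\partial_\theta\bar m_n(\hat\theta_n),\qquad\hat\Sigma=\frac1n\sum_{i=1}^n m(X_i,\hat\theta_n)\otimes m(X_i,\hat\theta_n),\qquad\hat K=(\hat\Sigma+n^{-1/5})^{-1}\hat B.$$
Both $\hat B$ and $\hat K$ map $\mathbb R^2$ to $\mathbb H$. Put

$$\check\theta_n=\hat\theta_n-(\hat K^*\hat B)^{-1}\hat K^*\bar m_n(\hat\theta_n), \tag{8}$$

with $\check\theta_n=\hat\theta_n$ if the matrix is singular. Neither step estimates $Q$.

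## 4 Convergence rate and efficiency

We first describe the scores, for either statistic and $0<p_0<1$. Let $\bar f=\int f_{\mu_0+t}\,dQ(t)$. The scores for $p$ and $\mu$ are
$$\dot\ell_p=(\bar f-f_0)/g,\qquad\dot\ell_\mu=E[Z\mathbf 1(\delta\ne0)\mid\text{statistic}].$$
For $h\in L^2(g)\subset L^2(f_0)$ put $\psi^h(\delta)=\int hf_\delta$. This is an entire function, by Lemma 2 in Appendix B. We have

$$E[h\dot\ell_p]=\int\psi^h(\mu_0+t)\,dQ(t)-\psi^h(0),\qquad E[h\dot\ell_\mu]=p_0\int(\psi^h)'(\mu_0+t)\,dQ(t). \tag{9}$$

Mixing $Q$ with $(\varepsilon_t+\varepsilon_{-t})/2$, for $t\ne\pm\mu_0$, gives the bounded nuisance score
$$s_t=p_0\{(f_{\mu_0+t}+f_{\mu_0-t})/2-\bar f\}/g.$$
A function $h$ is orthogonal to all the $s_t$ if and only if

$$t\mapsto\psi^h(\mu_0+t)+\psi^h(\mu_0-t)\quad\text{is constant}. \tag{10}$$

The efficient score is thus the projection of $\dot\ell=(\dot\ell_p,\dot\ell_\mu)^\top$ on the centred functions satisfying (10). Efficiency is meant in the sense of the convolution theorem for convex tangent cones (van der Vaart, 1998, Theorem 25.20).

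For Student statistics, let $\mathcal M$ be the closed span in $L^2(g)$ of the functions $m(\cdot,\theta_0)(a)$, $a\in\mathcal A$. Let $\tilde\ell$ be the projection of $\dot\ell$ on $\mathcal M$, and $\tilde I=E\tilde\ell\tilde\ell^\top$.

For $0<\Delta\le M$, let $\mathcal S$ be the class of laws (3) such that
$$(p,\mu)\in\Theta,\qquad p\ge1/M,\qquad Q([-M,M])\ge1/2,\qquad N((-\Delta,\Delta))=0.$$
The pointwise results do not need membership of $\mathcal S$. They use the following assumptions.

**A1.** $\theta_0\in\Theta$, $0<p_0<1$, and $Q$ is not the uniform law on $[-|\mu_0|,|\mu_0|]$.

**A2.** $\int|t|^\nu dQ(t)<\infty$.

**Theorem 1** *Suppose that $X_1,\dots,X_n$ are observed, with $\nu\ge2$.*

*(i) We have $\sup_{\mathcal S}E|\hat\theta_n-\theta_0|\le Cn^{-1/2}$, and the minimax risk for $p$ over $\mathcal S$ is of this order.*

*(ii) Under A1, $\tilde I$ is invertible and*
$$\sqrt n(\check\theta_n-\theta_0)=\tilde I^{-1}\frac1{\sqrt n}\sum_{i=1}^n\tilde\ell(X_i)+o_P(1)\ \xrightarrow{\ \mathcal L\ }\ \mathcal N(0,\tilde I^{-1}).$$

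*(iii) Under A1 and A2, $\tilde\ell$ is the efficient score. Hence $\check\theta_n$ is regular and efficient.*

**Proof.** (i) The closure of $\mathcal S$ is a compact set of regular pairs. Indeed, symmetry, the gap, and the inequality $N([-2M,2M])\ge1/(2M)$ all pass to vague limits. Let $c$ be as in (6).

Put $\epsilon_n=\sup_\Theta\|\bar m_n-\Gamma\|$. The difference $\bar m_n-\Gamma$ does not depend on $p$. Bound it by its norm at $\mu=0$ plus the integral over $[-M,M]$ of the norm of its $\mu$-derivative. Both involve centred means of bounded variables in $\mathbb H$, so $E\epsilon_n^2\le C/n$.

By (7),
$$\|\Gamma(\hat\theta_n)\|+n^{-1/4}(\hat p_n-p_0)\le2\epsilon_n.$$
On the event $\{2\epsilon_n\le cn^{-1/4}\}$ this gives $\hat p_n\le p_0+c$. Then (6) gives
$$(c-n^{-1/4})|\hat\theta_n-\theta_0|\le2\epsilon_n.$$
The complementary event has probability at most $Cn^{-1/2}$, and $\Theta$ is bounded. This proves the upper bound.

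For the lower bound take $Q=\varepsilon_0$ and $\mu=M$. Even if the effects were observed, estimating $p$ would be a binomial problem.

(ii) The same argument, with $\mathcal K$ a single point, gives $\hat\theta_n-\theta_0=O_P(n^{-1/2})$.

Define $U:\mathbb H\to L^2(g)$ by $Uw=\langle w,m(\cdot,\theta_0)\rangle$. The closure of its range is $\mathcal M$. Put $\Sigma=U^*U$ and $B=\dot\Gamma(\theta_0)$. By (9), the columns of $B$ are $-U^*\dot\ell_p$ and $-U^*\dot\ell_\mu$. They are linearly independent by Proposition 3, and $U^*\dot\ell=U^*\tilde\ell$. Hence $\tilde I$ is invertible.

Let $K_n=(\Sigma+n^{-1/5})^{-1}B$. As $\alpha\downarrow0$, the operator $U(U^*U+\alpha)^{-1}U^*$ converges strongly to the projection on $\mathcal M$. Therefore

$$K_n^*m(\cdot,\theta_0)\to-\tilde\ell\ \text{ in }L^2(g),\qquad K_n^*B\to\tilde I. \tag{11}$$

Since $m$ and its derivatives are bounded, $\hat B-B$ and $\hat\Sigma-\Sigma$ are $O_P(n^{-1/2})$. The resolvent identity gives $\hat K-K_n=O_P(n^{2/5-1/2})=o_P(1)$. Also $\hat K=O_P(n^{1/5})$, so $\hat K^*\hat B\to\tilde I$ in probability. Insert
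$$\bar m_n(\hat\theta_n)=\bar m_n(\theta_0)+\hat B(\hat\theta_n-\theta_0)+O_P(n^{-1})$$
into (8). We obtain
$$\sqrt n(\check\theta_n-\theta_0)=-(\hat K^*\hat B)^{-1}\sqrt n\,K_n^*\bar m_n(\theta_0)+o_P(1).$$
The functions in (11) are centred, so the result follows.

(iii) Every element of $\mathcal M$ is centred and orthogonal to the $s_t$. Conversely, let $h\in L^2(g)$ be centred and satisfy (10). For a suitable constant $h_0$, the function $\psi^{h-h_0}$ is odd about $\mu_0$. It equals $H*\varphi$, where $H(y)=E(h-h_0)(y/\sqrt V)$. By completeness of the normal location family, $H$ is odd about $\mu_0$ almost everywhere.

Lemma 1 in Appendix A now shows that $h-h_0$ lies in the closed span of the functions $\operatorname{Re}h_{\mu_0+ia}$ in $L^2(f_0)$. By A2 and Lemma 2, $(1-p_0)f_0\le g\le Cf_0$, so the same holds in $L^2(g)$. Centring gives $h\in\mathcal M$.

Thus $\tilde\ell$ is the efficient score. By (ii), $\check\theta_n$ is asymptotically linear with the efficient influence function. □

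## 5 Fisher statistics

Put
$$r_n=\exp\Big\{-\Delta\sqrt{\tfrac2\pi\log n}\Big\}.$$

**Theorem 2** *Suppose that $W_1,\dots,W_n$ are observed, with $d\ge1$ and $\nu\ge2$.*

*(i) At every law (3) with $0<p_0<1$, the efficient score is zero. This remains true if $Q$ is known to be supported on $[-M,M]$.*

*(ii) We have*
$$r_n\lessapprox\inf_{\hat p}\sup_{\mathcal S}E|\hat p-p|\lessapprox r_n.$$
*The lower bound holds even if $\mu$ is known to equal $M$. The upper bound holds for $p=P(\delta\ne0)$ over all laws, symmetric or not, with no mass in $\{0<|\delta|<\Delta\}$.*

**Proof.** (i) Let $h$ be orthogonal to the nuisance scores. By analyticity, (10) holds for all $t$ as soon as it holds on an interval. Here $\psi^h$ is even, so $\psi^h(\delta+2\mu_0)+\psi^h(\delta)$ is constant. Hence $\psi^h$ has period $4\mu_0$.

By Lemma 2, $\psi^h$ is polynomially bounded on $\{\operatorname{Re}\delta^2\ge0\}$. Every $\delta\in\mathbb C$ has a translate by periods that lies in this set and has modulus at most $C(1+|\delta|)$. By Liouville's theorem $\psi^h$ is a polynomial, and being periodic it is constant. By (9), $h$ is orthogonal to $\dot\ell$.

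(ii) Let $n$ be large, and put $\tau=\pi^{-1}\log n$ and $y_1=\pi/2-1/\tau$. Then
$$r_n=e^{-\Delta\sqrt{2\tau}},\qquad e^{-\tau y_1}=e\,n^{-1/2}.$$
For $\zeta=x+iy$ with $0\le y\le y_1$, we have $|\cosh\zeta|\ge\cosh x\cos y\ge c\tau^{-1}\cosh x$.

**Step 1: the upper bound.** As in Jin (2008), we look for a function whose mean approximates $\mathbf 1(\delta=0)$. For $0<s<1$ let
$$e_s(w)=(1-s)^{-d/2}\Big(1-\frac{sw}{1-s}\Big)_+^{b-1}.$$
By (5) and the Laplace transform of the noncentral $\chi^2_d$ law, $E[e_s(W)\mid\delta]=e^{-s\delta^2/2}$. Define
$$\Psi(v)=\int_{\mathbb R}e^{-v\operatorname{sech}u}\operatorname{sech}u\,\cos(\tau u)\,du.$$
This choice is suggested by the singular functions of the truncated Laplace transform (see Bertero and Grünbaum, 1985).

Replace $\cos(\tau u)$ by $e^{i\tau u}$ and move the contour to $\mathbb R+iy_1$. Since $\operatorname{Re}\operatorname{sech}\zeta\ge0$ in the strip,

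$$\sup_{v\ge0}|\Psi(v)|\lessapprox n^{-1/2}. \tag{12}$$

Next let $a_j=\int_{\mathbb R}\operatorname{sech}^{j+1}u\cos(\tau u)\,du$. The first two values are classical, and integrating by parts twice gives a recurrence:
$$a_0=\frac\pi{\cosh(\pi\tau/2)},\qquad a_1=\frac{\pi\tau}{\sinh(\pi\tau/2)},\qquad a_{j+2}=\frac{\tau^2+(j+1)^2}{(j+1)(j+2)}\,a_j.$$
Hence $a_j\ge n^{-1/2}\tau^j/j!$. Put $\gamma=1-1/\tau$ and $v_0=\gamma\Delta^2/2$. Expanding the exponential in $\Psi$ gives
$$\Psi(-v_0)\ge n^{-1/2}\sum_{j\ge0}\frac{(\tau v_0)^j}{(j!)^2}.$$
Keep the term $j=\lfloor\sqrt{\tau v_0}\rfloor$ and use Stirling's formula. Since $2\sqrt{\tau v_0}=\Delta\sqrt{2\tau}+o(1)$, we get

$$1/\Psi(-v_0)\lessapprox\sqrt n\,r_n. \tag{13}$$

Now set
$$h(w)=\frac1{\Psi(-v_0)}\int_{\mathbb R}e_{\gamma\operatorname{sech}u}(w)\,e^{v_0\operatorname{sech}u}\operatorname{sech}u\,\cos(\tau u)\,du.$$
Then $\psi^h(\delta)=\Psi(\gamma(\delta^2-\Delta^2)/2)/\Psi(-v_0)$. This equals $1$ at $\delta=0$. By (12) and (13), its modulus is $\lessapprox r_n$ for $|\delta|\ge\Delta$. Since $0\le e_s\le\tau^{d/2}$ for $s\le\gamma$, we also have $\|h\|_\infty\lessapprox\sqrt n\,r_n$. Therefore $1-n^{-1}\sum_ih(W_i)$ has bias and standard deviation $\lessapprox r_n$.

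**Step 2: imitating an atom at zero.** Let $k=\nu+d-1$ and
$$\lambda(\zeta)=\Delta^2+2\tau(\cosh\zeta-\operatorname{sech}\zeta),\qquad \mathcal E(\zeta)=e^{i\tau(\zeta+\tanh\zeta)}.$$
On the real line, $\lambda\ge\Delta^2$ and $|\mathcal E|=1$. Moreover $\lambda(iy_0)=0$ for some $y_0=\Delta/\sqrt{2\tau}+O(\tau^{-3/2})$, and
$$\mathcal E(iy_0)=e^{-\tau(y_0+\tan y_0)}\sim r_n.$$

For $\zeta=x+iy$ with $0\le y\le y_1$, we have $|\cosh\zeta|^2=\cosh^2x-\sin^2y$. It follows that
$$\operatorname{Im}\tanh\zeta=\frac{\sin y\cos y}{|\cosh\zeta|^2}\ge0,\qquad \operatorname{Re}\operatorname{sech}\zeta-\operatorname{Im}\tanh\zeta=\frac{\cos y}{\cosh x+\sin y}\le\operatorname{Re}\cosh\zeta .$$
These two inequalities give

$$|\mathcal E(\zeta)|\max\{1,e^{-\operatorname{Re}\lambda(\zeta)/2}\}\le e^{-\tau y}. \tag{14}$$

Since $L_\delta(w)$ is even and entire in $\delta$, it is an entire function of $\delta^2$. Apply the residue theorem in the strip $0\le y\le y_1$ to
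$$L_{\sqrt{\lambda(\zeta)}}(w)\,G(\zeta),\qquad G(\zeta)=\frac{\mathcal E(\zeta)}{2\pi i(\zeta-iy_0)\cosh^k\zeta}.$$
By Lemma 2 and (14), the integrand is $O(e^{-k|x|/2})$ as $|x|\to\infty$. For the same reason, its integral over $\mathbb R+iy_1$ is $\lessapprox n^{-1/2}$, uniformly in $w$. As $L_0=1$, the pole contributes $\beta=\mathcal E(iy_0)/\cos^ky_0\sim r_n$.

Let $\rho$ be the image of the signed measure $\operatorname{Re}G(x)\,dx$ under $x\mapsto\sqrt{\lambda(x)}$. It is carried by $[\Delta,\infty)$. Taking real parts, we have shown that

$$\int(1+t)^kd|\rho|(t)\lessapprox1,\qquad\Big\|\int L_t\,d\rho(t)-\beta\Big\|_\infty\lessapprox n^{-1/2}. \tag{15}$$

**Step 3: making the perturbation symmetric.** Take $\mu=M$ and $q=\lceil\log n\rceil$. The polynomial $\{z(z-1)/2\}^q$ equals $1$ at $z=-1$, and the absolute values of its coefficients sum to $1$. Thus
$$1=(1+z)\sum_{j=0}^{2q-1}c_jz^j+\{z(z-1)/2\}^q,\qquad|c_j|\le2.$$
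Replace $z$ by the operator that translates the effect by $2\mu$. We obtain
$$L_t=\sum_jc_j\big(L_{t+2j\mu}+L_{t+2(j+1)\mu}\big)+R_t,$$
where $R_t$ is $2^{-q}$ times a difference of order $q$ and step $2\mu$, starting at $t+2q\mu$.

For $s\ge2q\mu$, the disc of centre $s$ and radius $q\mu$ lies in $\{\operatorname{Re}\delta^2>0\}$. Lemma 2 and Cauchy's inequality give, for $t\geq0$,

$$|R_t|\le\mu^q\sup_{t+2q\mu\le s\le t+4q\mu}|\partial_s^qL_s|\le C\frac{q!}{q^q}(1+t+5q\mu)^k\lessapprox\frac{(1+t)^k}n. \tag{16}$$

Define
$$\sigma=\int\sum_jc_j\big(\varepsilon_{-t-2j\mu}+\varepsilon_{t+2(j+1)\mu}\big)\,d\rho(t).$$
This signed measure is symmetric about $\mu$, has no mass in $(-\Delta,\Delta)$, and has total variation $\lessapprox1$. Since $L_\delta$ is even, (15) and (16) give $\|\int L_\delta\,d\sigma-\beta\|_\infty\lessapprox n^{-1/2}$. Integrating against $f_0$ gives $|\sigma(\mathbb R)-\beta|\lessapprox n^{-1/2}$. Hence
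$$\sigma(\mathbb R)\sim r_n,\qquad\Big\|\int(L_\delta-1)\,d\sigma\Big\|_\infty\lessapprox n^{-1/2}.$$

**Step 4: two hypotheses.** Choose $\eta>0$ with $1/\eta\lessapprox1$ such that
$$\eta|\sigma|(\mathbb R)\le\frac18,\qquad\eta\Big\|\int(L_\delta-1)\,d\sigma\Big\|_\infty\le\frac1{8\sqrt n}.$$
Let $\sigma_\pm$ be the Jordan parts of $\sigma$, and put $N_\pm=\frac12\varepsilon_\mu+\eta\sigma_\pm$. These define two laws in $\mathcal S$, with $p_\pm\in[1/2,5/8]$ and $p_+-p_-=\eta\sigma(\mathbb R)$.

Their densities satisfy $g_-\ge\frac38f_0$ and $|g_+-g_-|\le f_0/(8\sqrt n)$. So $\chi^2(g_+,g_-)\le1/(24n)$, and the laws of the two samples are at total variation distance at most $1/2$. By Le Cam's two-point inequality, every estimator has risk at least $\eta\sigma(\mathbb R)/4$ at one of them. □

**Remark 1** The loss comes from lacking both the sign and the variance. Suppose that $\mu$ is known and $Y^2$ is observed. Then $1-e^{\pi^2/(8\mu^2)}\cos\{\pi Y/(2\mu)\}$ is a bounded unbiased estimator of $p$, and the rate is $n^{-1/2}$ again.

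**Remark 2** Symmetry about a nonzero centre cannot be dropped from Theorem 1(i). Give the effects in Step 4 independent random signs. The sign of $X$ is then a fair coin independent of $X^2$, so the lower bound for $d=1$ applies to $X$.

## 6 Applications

### 6.1 Posterior probabilities

Genes are classified through $\alpha(x)=P(\delta\ne0\mid x)=1-(1-p)f_0(x)/g(x)$.

**Corollary 1** *For Student statistics and each fixed $A>0$, there is an estimator such that*
$$\sup_{\mathcal S}E\sup_{|x|\le A}|\hat\alpha(x)-\alpha(x)|\lessapprox n^{-1/2}.$$
*For Fisher statistics and each fixed $w>0$, we have $r_n\lessapprox\inf_{\hat\alpha}\sup_{\mathcal S}E|\hat\alpha-\alpha(w)|$.*

**Proof.** By Lemma 2, the Student mixture density $g$ is holomorphic and bounded on a complex neighbourhood of $[-A,A]$, uniformly in $P$. Its Legendre coefficients therefore decay geometrically. The empirical Legendre expansion of degree $\lceil C\log n\rceil$ has uniform bias $O(1/n)$ and expected uniform stochastic error $O((\log n)^2/\sqrt n)$. On $\mathcal S$, $g$ is bounded below on $[-A,A]$. Substitute this estimator and $\hat p_n$ in $\alpha$, and truncate to $[0,1]$.

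For the Fisher statement, use the two laws of Step 4. The ratios $g_\pm(w)/f_0(w)$ lie in $[3/8,C]$ by Lemma 2, and differ by at most $n^{-1/2}$. Hence $|\alpha_+(w)-\alpha_-(w)|\ge c|p_+-p_-|$ for large $n$. □

### 6.2 A finite-sample confidence bound

For Student statistics, let $C_0=\sup_{x,\theta}\|m(x,\theta)\|$, which is a known constant. Fix $\kappa\in(0,1)$. By Markov's inequality, the set
$$\{\theta\in\Theta:\|\bar m_n(\theta)\|\le C_0/\sqrt{\kappa n}\}$$
contains $\theta_0$ with probability at least $1-\kappa$, for every $n$, every $\theta_0\in\Theta$ and every symmetric $Q$.

The smallest value $\underline p$ of $p$ in this set is thus a lower confidence bound. Under A1 and on the coverage event, (6) gives
$$0\le p_0-\underline p\le c^{-1}\big(\epsilon_n+C_0/\sqrt{\kappa n}\big)=O_P(n^{-1/2}).$$

### 6.3 Unequal variances

Suppose that $J=2$, $R\ge3$, and the two conditions may have different variances. Pair the replicates arbitrarily and use the one-sample Student statistic of the differences. It has the form (2), with $\nu=R-1$ and $\delta=\sqrt R(m_1-m_2)/\sqrt{\sigma_1^2+\sigma_2^2}$, so our results apply under (3). Here $p$ counts differences of means only. Bordes *et al.* (2006) also count differences of variances as alternatives.

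## 7 Discussion and concluding remarks

Both theorems come from the same fact: $y\mapsto Eh(y/\sqrt V)$ is holomorphic on two opposite sectors of opening $\pi/2$. Reflection about $\mu$ enlarges this domain, but leaves room for poles at $\mu\pm ia$ when $a>|\mu|$. These poles give the estimating equations, and Lemma 1 shows that there are no others. Losing the sign adds a second reflection, hence a period, and only constants remain.

We have assumed independent genes, normal errors and fixed degrees of freedom, and we have not studied numerical performance. We have not determined the rate at the excluded uniform law, or whether A2 is needed for efficiency. The power of $\log n$ in Theorem 2(ii) is also open. Finally, the minimax lower bound uses unbounded effects. For bounded effects we know that the efficient information in Fisher statistics is zero, but not the exact rate.

## A Completeness of the estimating equations

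We use the following theorem of Elliott and Jury (2012). Let $\phi$ be a holomorphic self-map of the right half-plane such that $\zeta/\phi(\zeta)\to\Lambda\in(0,\infty)$ as $\zeta\to\infty$ nontangentially. Then $\|F\circ\phi\|^2\le\Lambda\|F\|^2$ for every $F$ in the Hardy space $H^2$ of that half-plane.

**Lemma 1** *Let $f_0$ be the null density of $X$, and let $0<|\mu|\le M$. Suppose that $h\in L^2(f_0)$ is real and that $H(y)=Eh(y/\sqrt V)$ is odd about $\mu$ almost everywhere. Then $h$ lies in the closed span of $\{\operatorname{Re}h_{\mu+ia}:a\in\mathcal A\}$ in $L^2(f_0)$.*

**Proof.** By reflection we may assume that $\mu>0$.

**Step 1: an equivalent norm.** For any complex $h\in L^2(f_0)$, put
$$u_\pm(v)=h(\pm(2v)^{-1/2})\,v^{b-1}/\Gamma(b),$$
and let $F_\pm$ be the Laplace transform of $u_\pm$. Then $H(\pm y)=y^\nu F_\pm(y^2)$ for $y>0$. Since $f_0(x)\propto(1+x^2)^{-b-1/2}$,
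$$\int|h|^2f_0\asymp\sum_\pm\int_0^\infty|u_\pm(v)|^2\,v^{1-b}(1+v)^{-b-1/2}dv.$$
As $b\geq1$, it follows that $F_\pm(t+\cdot)$ belongs to the Hardy space for every $t>0$. In particular, $H$ extends holomorphically to $\Omega\cup(-\Omega)$, where $\Omega=\{|\arg y|<\pi/4\}$.

Let $\omega(t)=t^{\nu-3/2}(1+t)^{-b-1/2}$ if $\nu\ge3$, and $\omega(t)=t^{1/2}(1+t)^{-2}$ if $\nu=2$. Comparing orders as $v\to0$ and $v\to\infty$ shows that
$$\int_0^\infty e^{-2vt}\omega(t)\,dt\asymp v^{1-b}(1+v)^{-b-1/2}.$$
Apply Plancherel's theorem on each vertical line, as in Jacob *et al.* (2013). This gives

$$\int|h|^2f_0\asymp\|H\|_*^2:=\sum_\pm\int_0^\infty\!\!\int_{\mathbb R}\frac{|H(\pm\sqrt{t+is})|^2}{|t+is|^\nu}\,ds\,\omega(t)\,dt. \tag{17}$$

The right side is a squared $L^2$ norm for a measure on $\Omega\cup(-\Omega)$. Taking $h=1$ shows that this measure is finite.

The function $\operatorname{Re}h_{\mu+ia}$ corresponds to $H_a(\cdot-\mu)$. By (17), it suffices to show that any element $\xi$ of this $L^2$ space orthogonal to all $H_a(\cdot-\mu)$, $a\in\mathcal A$, is orthogonal to $H$.

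**Step 2: reflection and dilation.** For $r>0$ put
$$D_r=\{y:|\operatorname{Im}y|<r+|\operatorname{Re}y-\mu|\}.$$
Then $D_\mu=\Omega\cup(2\mu-\Omega)$. The intersection of these two sectors is connected and contains $(0,2\mu)$. So the relation $H(y)=-H(2\mu-y)$ extends $H$ holomorphically from $\Omega$ to $D_\mu$. The extension agrees with $H$ on the negative axis, hence on $-\Omega$.

For $1/2\le\gamma<1$ let $H^\gamma(y)=H(\mu+\gamma(y-\mu))$, which is holomorphic on $D_{\mu/\gamma}$. We claim that

$$\sup_\gamma\|H^\gamma\|_*<\infty. \tag{18}$$

On $\{|y|\le\mu/2\}$ these functions are uniformly bounded, because $\{|y|\le\mu\}$ is a compact subset of $D_\mu$. For $y\in\Omega$, oddness gives $|H^\gamma(\pm y)|=|H(\gamma y+\eta)|$ with $\eta=(1\mp\gamma)\mu\ge0$. Thus, if $|y|\ge\mu/2$,
$$|H^\gamma(\pm y)|\,|y|^{-\nu}\le C|F_+(\phi(y^2))|,\qquad\phi(\zeta)=(\gamma\sqrt\zeta+\eta)^2.$$
We have $\operatorname{Re}\phi(\zeta)\ge\gamma^2\operatorname{Re}\zeta$. The theorem quoted above, applied to $\zeta\mapsto\phi(\zeta+t)-\gamma^2t$, yields
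$$\int_{\mathbb R}|F_+(\phi(t+is))|^2ds\le\gamma^{-2}\int_{\mathbb R}|F_+(\gamma^2t+is)|^2ds.$$
Integrate against $\omega(t)\,dt$ and use $\omega(t)\le C\omega(\gamma^2t)$. This proves (18).

Since $H^\gamma\to H$ pointwise as $\gamma\uparrow1$, (18) implies weak convergence. It remains to prove that $\langle H^\gamma,\xi\rangle_*=0$ for each $\gamma$.

**Step 3: Cauchy's formula.** Fix $r\in(\mu,\mu/\gamma)$. If $y\in\overline{D_{\gamma r}}$ and $\operatorname{Re}y\ge\mu$, then $\operatorname{Re}y^2\ge\mu(\mu-\gamma r)>0$, so $|H(y)|\le C|y|^\nu$. By oddness, $|H^\gamma(y)|\le C(1+|y|)^\nu$ on all of $\overline{D_r}$.

Outside a compact subset of $\overline{D_r}$ we have $|\arg(y-\mu)^2|\le2\pi/3$. Hence $|1+\epsilon(y-\mu)^2|\ge1/2$ on $\overline{D_r}$ for all small $\epsilon>0$. The function
$$G_\epsilon(y)=H^\gamma(y)\{1+\epsilon(y-\mu)^2\}^{-\nu}$$
is then holomorphic near $\overline{D_r}$, odd about $\mu$, and $O(|y|^{-2})$. By dominated convergence, $G_\epsilon\to H^\gamma$ in norm as $\epsilon\to0$.

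For $z\notin\overline{D_\mu}$ define $\Xi(z)=\langle(\cdot-z)^{-1},\xi\rangle_*$. This function is holomorphic, and bounded on $\partial D_r$. For $z=\mu+ia$,
$$2H_a(y-\mu)=\frac1{y-z}+\frac1{y-(2\mu-z)}.$$
So $\Xi(z)+\Xi(2\mu-z)=0$ on the segment $\mu+i\mathcal A$. The complement of $\overline{D_\mu}$ has two components, which are exchanged by $z\mapsto2\mu-z$. By the identity theorem, $\Xi$ is odd about $\mu$ throughout.

Cauchy's formula and Fubini's theorem give
$$\langle G_\epsilon,\xi\rangle_*=-\frac1{2\pi i}\int_{\partial D_r}G_\epsilon(z)\,\Xi(z)\,dz.$$
The map $z\mapsto2\mu-z$ preserves the oriented boundary and the product $G_\epsilon\Xi$, and changes the sign of $dz$. The integral is therefore zero. Letting $\epsilon\to0$ completes the proof. □

## B A technical result

**Lemma 2** *Let $k=\nu+d-1$, with $d=1$ in the Student case. The likelihood ratio $L_\delta$ extends to an entire function of $\delta$, which is even in the Fisher case. Uniformly in the value of the statistic,*
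$$|L_\delta|\le C(1+|\delta|)^k\max\{1,e^{-\operatorname{Re}\delta^2/2}\},\qquad\delta\in\mathbb C.$$
*Moreover, uniformly in real $\delta$, the Fisher ratio is bounded at each fixed $w$, and the Student ratio is holomorphic and bounded on a complex neighbourhood of each compact interval of values of $x$.*

**Proof.** Under the null, put $\varrho=(Z^2+V'+V)^{1/2}$ and $\vartheta=Z/\varrho\in[-1,1]$. The radius $\varrho$ has density proportional to $r^ke^{-r^2/2}$. It is independent of the pair formed by $\vartheta$ and the statistic. With $\Phi(\zeta)=Ee^{\zeta\varrho}$, conditioning the normal likelihood ratio gives
$$L_\delta=e^{-\delta^2/2}\,E[\Phi(\delta\vartheta)\mid\text{statistic}].$$
In the Fisher case the conditional law of $\vartheta$ is symmetric, so $L_\delta$ is even.

If $\operatorname{Re}\zeta\le0$, then $|\Phi(\zeta)|\le1$. Otherwise, write $\int_0^\infty r^ke^{\zeta r-r^2/2}dr$ as the integral over $\mathbb R$ minus the integral over $(-\infty,0)$. The first is $e^{\zeta^2/2}$ times a polynomial of degree $k$, and the second is bounded. Hence
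$$|\Phi(\zeta)|\le C(1+|\zeta|)^k\max\{1,e^{\operatorname{Re}\zeta^2/2}\}.$$
This gives the displayed bound, since $0\le\vartheta^2\le1$.

Finally, $\vartheta^2\le w/(1+w)$ in the Fisher case, and $\vartheta=x/\sqrt{1+x^2}$ in the Student case. On the sets in the last assertion we may therefore assume that $|\vartheta|\le\vartheta_0<1$. For real $\delta$ this gives $|L_\delta|\le C(1+|\delta|)^ke^{-(1-\vartheta_0^2)\delta^2/2}$, which is bounded. □
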